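# On the Activity of the Cardinality Constraint at Pareto Optimal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known local equivalence between a Multiobjective Program with Cardinality Constraints (MOPCaC) and its continuous relaxation holds at points where the constraint $\|x\|_0\le\alpha$ is active. With one objective, this is generically the case at every local minimizer. We determine what happens with $r$ objectives and $n$ variables. In the absence of other constraints, activity holds at all local weak Pareto optimal solutions, for all $C^2$ objectives and almost all linear perturbations of them, if and only if $2r-2\le\alpha\le n-r+1$. With smooth constraints satisfying a linear independence condition, we give sharp generic bounds on the dimension of the set of solutions with $\alpha-s$ nonzero components, $s\ge1$. Finally, for objectives with Lipschitz gradients and no other constraints, we find the exact worst-case order, on bounded sets, of the volume of perturbations that bring the weak Pareto set within distance $\varepsilon$ of such sparser vectors. The exponent can be a half-integer, and a logarithmic factor occurs in exactly one family of cases.

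**Keywords:** Multiobjective optimization, Cardinality constraints, Sparse solutions, Stationarity, Genericity.

**AMS Subject Classification:** 90C29, 90C30, 90C31, 90C46

## 1 Introduction

In this paper, we ask how many nonzero components the solutions of a multiobjective program with a cardinality constraint (MOPCaC) actually have. Garmanjani, Krulikovski and Ramos [5] extended the continuous relaxation of [2] to these problems. Their result for passing from local solutions of the relaxation to local solutions of the original problem applies when $\|x\|_0=\alpha$. It is natural to ask how restrictive this hypothesis is.

For one objective, Lämmel and Shikhman [10, 11] proved that it holds at all local minimizers of a generic problem. The reason is that a minimizer with $\|x\|_0<\alpha$ must be stationary in every coordinate. With several objectives, a solution is still stationary on each admissible support containing its own [12, 13]. However, the weights of the objectives may change from one support to another. An inactive cardinality constraint can then be the only reason why a point is optimal, and this can persist under perturbation.

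We show that the generic behavior is governed by two integers. For points with $\alpha-s$ nonzero components and $a$ active smooth constraints, they are

$$
\theta_1=s(\alpha-a-r+2)-(r-1),\qquad \theta_2=n-\alpha+s-(r-1). \tag{1}
$$

Under a linear independence condition, such solutions can occur for a set of linear perturbations of positive measure exactly when $\theta_2\le0$, or when $s<r$ and $\theta_1\le0$ (Theorems 3.1 and 5.1).

In the remaining cases we measure how close the solutions come to being that sparse. Suppose that there are no other constraints and that the gradients are Lipschitz. On bounded sets, the perturbations that produce a weak Pareto optimal solution within $\varepsilon$ of an $(\alpha-s)$-sparse vector have worst-case volume of order $\varepsilon^{\theta_2}$ for $s\ge r$, and of order

$$
\varepsilon^{\min\{\theta_1/2,\ \theta_2\}}
$$

for $s<r$. An additional factor $\log(1/\varepsilon)$ occurs precisely when $s=r-1$ and $\theta_1=2\theta_2$ (Theorems 4.1 and 5.1).

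The generic study of Pareto sets through the rank of the Jacobian goes back to Smale [15] and Wan [16], and our dimension count in Lemma 3.2 is of this classical kind. In particular, Hamada et al. [9, Theorem 4.1] exclude corank two on the Pareto set of generically perturbed strongly convex problems in $n\ge r$ variables when $n>2r-4$, and they give a stable example when this fails. Our condition $\alpha\ge2r-2$ is that inequality in dimension $\alpha-1$. These works do not involve sparsity. To our knowledge, the link between the slack of the cardinality constraint and the corank, the resulting thresholds and the distance estimates are new.

Section 2 describes the problem and distinguishes two kinds of solutions with inactive cardinality constraint. Section 3 gives the generic bounds, and Section 4 the distance estimate. In Section 5 we prove that both are sharp and discuss applications. Section 6 contains final remarks.

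**Notation.** We write $e$ for a vector of ones, $e_i$ for the canonical vectors and $t_+=\max\{t,0\}$. Vector inequalities are componentwise. Norms are Euclidean or spectral, and $\nabla F$ is the Jacobian of $F$. We set $I_0(x)=\{i\mid x_i=0\}$, $I_\pm(x)=\{i\mid x_i\ne0\}$, $I_g(x)=\{i\mid g_i(x)=0\}$ and $\Sigma_k=\{x\in\mathbb R^n\mid\|x\|_0\le k\}$.

For $K\subset\{1,\dots,n\}$, $K^c$ is its complement, $\mathbb R^K$ is the subspace of vectors supported in $K$, and $x_K$ and $J_K$ collect the corresponding components of a vector and columns of a matrix. Lebesgue measure is denoted by $\operatorname{vol}$. The dimension of a general set is its Hausdorff dimension.

## 2 Problem statement

Let $F=(f_1,\dots,f_r)^T:\mathbb R^n\to\mathbb R^r$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ be of class $C^2$. Let $0<\alpha<n$ be an integer and $P\subset\{1,\dots,n\}$. For $C\in\mathbb R^{r\times n}$, consider

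$$
\begin{array}{ll}
\underset{x}{\text{minimize}} & F_C(x)\equiv F(x)+Cx\\
\text{subject to} & g(x)\le0,\quad h(x)=0,\quad x_i\ge0\ \ (i\in P),\\
& \|x\|_0\le\alpha .
\end{array}\tag{2}
$$

Only the objectives are perturbed. The sign constraints are listed separately in order to cover portfolio problems. The relaxed problem of [2, 5] replaces the last constraint by $e^Ty\ge n-\alpha$, $0\le y\le e$ and $x_iy_i=0$ for all $i$.

A feasible point $x$ is a *weak Pareto optimal solution* if no feasible $x'$ satisfies $F_C(x')<F_C(x)$. It is a *strong* one if no feasible $x'$ satisfies $F_C(x')\le F_C(x)$ and $F_C(x')\neq F_C(x)$. The local notions restrict $x'$ to a neighborhood of $x$.

The *slack* of a feasible point is $\alpha-\|x\|_0$, and we put $a(x)=p+|I_g(x)|$. Following [3], we say that *CaC-LICQ* holds at $x$ if the vectors

$$
\nabla h_i(x)\ (i=1,\dots,p),\qquad \nabla g_i(x)\ (i\in I_g(x)),\qquad e_i\ (i\in I_0(x))
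$$

are linearly independent. This implies $a(x)\le\|x\|_0$. The sign constraints enter neither this condition nor $a(x)$.

Let $\Lambda(x)$ be the set of $(\lambda^f,\lambda^g,\lambda^h,\gamma)\in\mathbb R^r_+\times\mathbb R^m_+\times\mathbb R^p\times\mathbb R^n$ such that

$$
\begin{gathered}
\nabla F_C(x)^T\lambda^f+\nabla g(x)^T\lambda^g+\nabla h(x)^T\lambda^h+\gamma=0,\\
e^T\lambda^f=1,\qquad \lambda^g_i=0\ \ (i\notin I_g(x)),\qquad \gamma_i=0\ \ (i\in I_\pm(x)).
\end{gathered}\tag{3}
$$

These are the normalized multipliers of weak CaC-M-stationarity [5]. For $j\in I_0(x)$, let $\Lambda_j(x)$ be the convex subset of $\Lambda(x)$ given by $\gamma_j=0$ if $j\notin P$, and by $\gamma_j\le0$ if $j\in P$. The sets $\Lambda_j(x)$ have a common point exactly when $x$ is a weak Karush-Kuhn-Tucker (KKT) point of (2) with the cardinality constraint deleted.

**Definition 2.1** *A local weak Pareto optimal solution $x$ of (2) with positive slack is called* free *if $\bigcap_{j\in I_0(x)}\Lambda_j(x)\neq\emptyset$, and* latent *otherwise.*

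At a latent solution, the cardinality constraint is inactive but cannot be removed from the optimality conditions.

**Example 2.1** *Take $n=2$, $\alpha=1$, no other constraints, and*

$$
F(x)=\big(x_1+x_2+\|x\|^2,\ -x_1-2x_2+\|x\|^2\big)^T .
$$

On each axis, the two objectives are convex and have slopes of opposite signs at the origin. Hence the origin is a strong Pareto optimal solution. The weights are $(1/2,1/2)$ on the first axis and $(2/3,1/3)$ on the second. Since $\nabla F(0)(-3,2)^T<0$, the origin is latent. It remains so for all small $C$.

## 3 Generic bounds for solutions with inactive cardinality constraint

We first show that a latent solution must have many multipliers.

**Lemma 3.1** *Let $x$ be a latent solution with slack $s$ at which CaC-LICQ holds. Then $\Lambda(x)$ contains $s+1$ elements whose components $\lambda^f$ are linearly independent. In particular, $s<r$.*

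*Proof.* Take $T\subset I_0(x)$ with $|T|=s$. Replace the cardinality constraint by the equations $x_j=0$, $j\in I_0(x)\setminus T$, and drop the sign constraints on these variables. The feasible set of the resulting smooth problem is contained in that of (2), so $x$ is a local weak Pareto optimal solution of it. The gradients of its active constraints are linearly independent. Hence the weak KKT conditions hold (see, e.g., [8]), which means that $\bigcap_{j\in T}\Lambda_j(x)\ne\emptyset$.

By Helly's theorem [14, Theorem 21.6], finitely many convex sets in an affine space of dimension $d$ have a common point whenever any $d+1$ or fewer of them do. As $x$ is latent, the affine hull of $\Lambda(x)$ has dimension at least $s$.

The equations (3) hold on this affine hull, so by CaC-LICQ its projection onto $\lambda^f$ is injective. We obtain $s+1$ affinely independent vectors $\lambda^f$. They satisfy $e^T\lambda^f=1$ and are therefore linearly independent. ■

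**Lemma 3.2** *Let $M\subset\mathbb R^n$ be a $C^1$ submanifold of dimension $\nu$, let $B:M\to\mathbb R^{n\times b}$ be $C^1$ with rank $b$ everywhere, and let $1\le q\le r$. For almost every $C$, the set*

$$
\{x\in M\mid \operatorname{rank}\nabla F_C(x)B(x)\le r-q\}
$$

*has dimension at most $\nu-q(b-r+q)_+$, and it is empty if this number is negative.*

*Proof.* Fix $\rho\le\min\{r-q,b\}$. The $r\times b$ matrices of rank $\rho$ form a manifold of codimension $(r-\rho)(b-\rho)\ge q(b-r+q)_+$, see [6]. The map $(x,C)\mapsto\nabla F_C(x)B(x)$ is a $C^1$ submersion, because it is affine and onto in $C$. Thus the preimage $Z$ of that manifold is a $C^1$ manifold of dimension $\nu+rn-(r-\rho)(b-\rho)$.

Consider the projection of $Z$ onto the variable $C$. If $\dim Z<rn$, its image has measure zero. Otherwise, Eilenberg's inequality [4, 2.10.25], applied on countably many compact pieces of $Z$, shows that almost every fiber has $\sigma$-finite Hausdorff measure of dimension $\dim Z-rn$. Taking the union over $\rho$ finishes the proof. ■

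**Theorem 3.1** *For almost every $C$, the following holds for all $s\ge1$ and $0\le a\le\alpha-s$. Consider the local weak Pareto optimal solutions of (2) that satisfy CaC-LICQ and have slack $s$ and $a(x)=a$. Let $\theta_1,\theta_2$ be given by (1).*

1. *The latent ones form a set of dimension at most $\min\{\alpha-s-a,-\theta_1\}$. There are none if $\theta_1>0$ or $s\ge r$.*
2. *If $P=\emptyset$, the free ones form a set of dimension at most $\min\{\alpha-s-a,-\theta_2\}$. There are none if $\theta_2>0$.*

*Proof.* Fix the support $K$, with $|K|=\alpha-s$, and the set of active inequalities. By CaC-LICQ, the points in question lie in a $C^2$ manifold $M\subset\mathbb R^K$ of dimension $\nu=\alpha-s-a$, defined by the $a$ active constraints. The matrices $B(x)$ below exist locally, which suffices since $M$ has a countable base.

1. Let the columns of $B(x)$ be a basis of the tangent space of $M$, so that $b=\nu$. Multiplying (3) by $B(x)^T$ gives $(\lambda^f)^T\nabla F_C(x)B(x)=0$. By Lemma 3.1, $s<r$ and $\nabla F_C(x)B(x)$ has rank at most $r-s-1$. Lemma 3.2 with $q=s+1$ gives the bound
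$$
\nu-(s+1)(\alpha-a-r+1)_+=\min\{\nu,-\theta_1\}.
$$

2. Let the columns of $B(x)$ be a basis of the orthogonal complement in $\mathbb R^n$ of the $a$ active gradients, so that $b=n-a$. A free solution satisfies (3) with $\gamma=0$. Hence $\nabla F_C(x)B(x)$ has rank at most $r-1$, and Lemma 3.2 with $q=1$ gives the bound $\nu-(n-a-r+1)_+=\min\{\nu,-\theta_2\}$. ■

**Corollary 3.1** *Let $P=\emptyset$, and suppose that every feasible point satisfies CaC-LICQ and $a(x)\le\bar a$. For almost every $C$, all local weak Pareto optimal solutions of (2) have slack at most $r-1$. If, in addition,*

$$
\bar a+2r-2\ \le\ \alpha\ \le\ n-r+1, \tag{4}
$$

*then all of them satisfy $\|x\|_0=\alpha$.*

*Proof.* If $s\ge r$, then $\theta_2>0$. Under (4), we have $\theta_1\ge sr-(r-1)>0$ and $\theta_2\ge s>0$ for every $s\ge1$. Apply Theorem 3.1. ■

Near a point with $\|x\|_0=\alpha$, all feasible points have the same support and the same unique companion variable $y$. So, in the last situation of the corollary, the local weak Pareto optimal solutions of (2) correspond exactly to those of the relaxed problem with $\|x\|_0=\alpha$. Every other local solution of the relaxed problem is spurious. Moreover, the support cannot change along a connected set of solutions of (2).

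## 4 Distance from the Pareto set to sparser vectors

In this section, the cardinality constraint is the only constraint, so $a=0$. We assume that each $\nabla f_i$ is Lipschitz with constant $L>0$. Following [1, 13], a point $x\in\Sigma_\alpha$ is *$L$-stationary* if

$$
\max_{i}\,(\nabla F_C(x)d)_i+\frac L2\|d\|^2\ge0\quad\text{whenever }x+d\in\Sigma_\alpha. \tag{5}
$$

By the descent lemma, every weak Pareto optimal solution is $L$-stationary.

Fix $R>0$ and $1\le s\le\alpha$, and put $k=\alpha-s$. Let $\mathcal E(\varepsilon)$ be the compact set of matrices $C$ with $\|C\|\le R$ for which some $L$-stationary point satisfies

$$
\|x\|\le R\quad\text{and}\quad\operatorname{dist}(x,\Sigma_k)\le\varepsilon .
$$

We consider the cases in which Theorem 3.1 excludes slack $s$, namely

$$
s\ge r,\qquad\text{or}\qquad s<r\ \text{ and }\ \theta_1,\theta_2>0. \tag{6}
$$

Set $\theta=\theta_2$ in the first case and $\theta=\min\{\theta_1/2,\theta_2\}$ in the second, and define

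$$
\varphi(\varepsilon)=\begin{cases}\varepsilon^\theta\log(1/\varepsilon)&\text{if } s=r-1\text{ and }\theta_1=2\theta_2,\\ \varepsilon^\theta&\text{otherwise.}\end{cases}
$$

Below, $c$ denotes positive constants that depend only on $n,r,L,R$ and $\|\nabla F(0)\|$, and may change from line to line. In particular, $\|\nabla F_C(x)\|\le c$ when $\|x\|,\|C\|\le R$.

### 4.1 A quantitative alternative

The next lemma is a quantitative counterpart of Lemma 3.1. For $r=s=1$ it reduces, up to a constant, to the bound of Beck and Eldar [1] on the partial derivatives at an $L$-stationary point.

**Lemma 4.1** *Let $x$ be $L$-stationary, with $\|x\|,\|C\|\le R$. Suppose that $\|x_{K^c}\|\le\varepsilon$, where $|K|=k$ and $\varepsilon>0$. Put $J=\nabla F_C(x)$. Let $w_1,\dots,w_r$ be orthonormal eigenvectors of $J_KJ_K^T$ with eigenvalues $\sigma_i^2$, where $0\le\sigma_1\le\dots\le\sigma_r$. Set $t=\min\{s,r\}$ and*

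$$
\eta^*=\min\{\|J^T\mu\|\mid\mu\in\operatorname{span}(w_1,\dots,w_t),\ \|\mu\|=1\}.
$$

*Set $\tau^*=\sigma_{s+1}$ if $s<r$, and $\tau^*=1$ otherwise. Then $(\tau^*)^2\eta^*\le c\varepsilon$.*

*Proof.* We may assume $\tau^*,\eta^*>0$. We will exchange the small components of $x$ for $t$ well chosen ones and then correct within $\mathbb R^K$.

Let $U=(w_1,\dots,w_t)$. The $t\times n$ matrix $A=U^TJ$ has rank $t$ and smallest singular value $\eta^*$. As in the maximal volume principle [7], choose $T$ with $|T|=t$ maximizing $|\det A_T|$. By Cramer's rule, the entries of $A_T^{-1}A$ lie in $[-1,1]$. Hence, for every $v\in\mathbb R^n$, there is $z\in\mathbb R^T$ with $Az=Av$ and $\|z\|\le n\|v\|$.

Let $\tilde x$ be the orthogonal projection of $x$ onto $\mathbb R^{K^c}$. Choose $v_0$ with $Av_0=-\varepsilon\eta^*U^Te$ and $\|v_0\|\le\sqrt r\,\varepsilon$, and let $z$ correspond to $v=\tilde x+v_0$. The vector

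$$
w=-\varepsilon\eta^*e-J(z-\tilde x)
$$

satisfies $U^Tw=0$ and $\|w\|\le c\varepsilon$. Thus $w=0$ if $s\ge r$, and $w\in\operatorname{span}(w_{s+1},\dots,w_r)$ otherwise. In both cases there is $u\in\mathbb R^K$ with $Ju=w$ and $\|u\|\le\|w\|/\tau^*$.

Put $d=z-\tilde x+u$. Then $x+d$ is supported in $K\cup T$, so it belongs to $\Sigma_\alpha$. Moreover, $Jd=-\varepsilon\eta^*e$, and $\|d\|\le c\varepsilon/\tau^*$ because $\tau^*\le c$. Now (5) gives $\varepsilon\eta^*\le c\varepsilon^2/(\tau^*)^2$. ■

### 4.2 The volume estimate

We need to know how often $\tau^*$ and $\eta^*$ are small at the same point.

**Lemma 4.2** *Let $s<r$, $|K|=k$, $c_0>0$ and $\tau,\eta\in(0,1]$. Let $\mathcal B_K(\tau,\eta)$ be the set of $C$ with $\|C\|\le R$ for which there are $x\in\mathbb R^K$ with $\|x\|\le R$, a subspace $V\subset\mathbb R^r$ of dimension $s+1$ and a unit vector $\mu\in V$ such that*

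$$
\|\nabla F_C(x)^T\mu\|\le c_0\eta,\qquad \|(\nabla F_C(x)_K)^Tv\|\le c_0\tau\|v\|\quad\text{for all }v\in V. \tag{7}
$$

*Then, with $c$ depending also on $c_0$,*

$$
\operatorname{vol}\mathcal B_K(\tau,\eta)\le c\,\tau^{\theta_1}\eta^{\theta_2}\max\{\tau,\eta\}^{r-1-s}.
$$

*Proof.* A ball, sphere or Grassmannian of dimension $N$ has a $\delta$-net with at most $c\delta^{-N}$ points, for $\delta\le1$. Here the distance between subspaces is that between their orthogonal projections. Also, for an orthonormal basis $v_1,\dots,v_r$ of $\mathbb R^r$, the components of the vectors $C^Tv_i$ are orthonormal coordinates for $C$.

Suppose first that $\eta\le\tau$. Replace $x$ and $\mu$ by nearby points $\hat x$ and $\hat\mu$ of $\eta$-nets. A rotation within $c\eta$ of the identity carries $V\cap\mu^\perp$ into $\hat\mu^\perp$. Replace its image by a nearby element $\hat V$ of a $\tau$-net of the $s$-dimensional subspaces of $\hat\mu^\perp$. The inequalities (7) hold for $\hat x,\hat\mu,\hat V$ with a larger constant.

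There are at most $c\,\eta^{-k-(r-1)}\tau^{-s(r-1-s)}$ such triples. Each one confines $n$ coordinates of $C$ to intervals of length $c\eta$, and $sk$ other coordinates to intervals of length $c\tau$. The total volume is therefore at most

$$
c\,\eta^{n-k-r+1}\tau^{s(\alpha-r+1)}=c\,\eta^{\theta_2}\tau^{\theta_1+r-1-s}.
$$

Suppose now that $\tau\le\eta$. Replace $x$ and $V$ by nearby elements $\hat x$ and $\hat V$ of $\tau$-nets, and $\mu$ by a nearby point $\hat\mu$ of an $\eta$-net of the unit sphere of $\hat V$. Again (7) persists with a larger constant.

There are at most $c\,\tau^{-k-(s+1)(r-s-1)}\eta^{-s}$ triples. Each one confines $(s+1)k$ coordinates of $C_K$ at scale $\tau$, and $n-k$ coordinates of $C_{K^c}$ at scale $\eta$. The total volume is at most

$$
c\,\tau^{(s+1)(\alpha-r+1)-k}\eta^{n-\alpha}=c\,\tau^{\theta_1}\eta^{\theta_2+r-1-s}.\qquad ■
$$

**Theorem 4.1** *Suppose that the cardinality constraint is the only constraint, that the gradients $\nabla f_i$ are $L$-Lipschitz, and that (6) holds. Then*

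$$
\operatorname{vol}\mathcal E(\varepsilon)\le c\,\varphi(\varepsilon)\qquad\text{for }0<\varepsilon\le1/2 .
$$

*Proof.* Take $C\in\mathcal E(\varepsilon)$ and a corresponding point $x$. Choose $K$ with $|K|=k$ and $\|x_{K^c}\|\le\varepsilon$. There are finitely many choices of $K$. Use the notation of Lemma 4.1, and let $\mu$ attain $\eta^*$. Replacing $x$ by its projection onto $\mathbb R^K$ changes the Jacobian by at most $c\varepsilon$.

If $s\ge r$, then $\eta^*\le c\varepsilon$. Take $\varepsilon$-nets for the projected point and for $\mu$. Each of the at most $c\varepsilon^{-k-(r-1)}$ pairs confines $n$ coordinates of $C$ at scale $\varepsilon$. This gives the bound $c\varepsilon^{\theta_2}$.

Let $s<r$. Put $\tau_j=2^j\sqrt\varepsilon$ and $\eta_j=4^{-j}$ for $0\le j\le j^*$, where $j^*$ is the largest index with $\tau_j\le1$. Then $\tau_j^2\eta_j=\varepsilon\le\min\{\tau_j,\eta_j\}$.

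Some $j$ satisfies $\tau^*\le c\tau_j$ and $\eta^*\le c\eta_j$. Indeed, both $\tau^*$ and $\eta^*$ are bounded by $c$, so $j=0$ works if $\tau^*<\tau_0$. Otherwise, take the largest $j\le j^*$ with $\tau_j\le\tau^*$ and use Lemma 4.1.

With $V=\operatorname{span}(w_1,\dots,w_{s+1})$, we conclude that $C\in\mathcal B_K(\tau_j,\eta_j)$ for a fixed constant $c_0$. Lemma 4.2 yields

$$
\operatorname{vol}\mathcal E(\varepsilon)\le c\,\varepsilon^\theta\sum_{j=0}^{j^*}\tau_j^{\theta_1-2\theta}\,\eta_j^{\theta_2-\theta}\,\max\{\tau_j,\eta_j\}^{r-1-s}.
$$

The three bases are at most $1$ and the three exponents are nonnegative. If one exponent is positive, the sum is bounded by convergent geometric series. All three vanish exactly when $s=r-1$ and $\theta_1=2\theta_2$, and then the sum is $j^*+1\le c\log(1/\varepsilon)$. ■

**Remark 4.1** *Let $2r-2\le\alpha\le n-r+1$ and $s=1$, so that*

$$
\theta=\min\Big\{\frac{\alpha-2r+3}{2},\ n-\alpha-r+2\Big\}.
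$$

*Let $C$ be random with a bounded density supported in $\|C\|\le R$. With probability $1-O(\varphi(\varepsilon))$, every weak Pareto optimal solution with $\|x\|\le R$ has $\alpha$ components of absolute value greater than $\varepsilon$. Any two of them with different supports are then more than $\varepsilon$ apart.*

## 5 Sharpness of the bounds

The preceding bounds are attained by global strong Pareto optimal solutions of strongly convex quadratic problems. In this section, constants $c>0$ may depend on the construction, but not on $C$ or on the small parameters.

We first work without other constraints. Fix $1\le s\le\alpha$, and put $k=\alpha-s$, $K=\{1,\dots,k\}$ and $\bar x=e_1+\dots+e_k$. All our objectives have the form

$$
f_i(x)=\tfrac12(x-\bar x)^TH_i(x-\bar x),\qquad I\preceq H_i\preceq3I. \tag{8}
$$

### 5.1 Stability of latent solutions

Throughout this subsection, assume $s\le r-1\le\alpha$, and put

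$$
q=s+1,\qquad\rho=r-q,\qquad\ell=k-\rho=\alpha-r+1 .
$$

The matrices $J\in\mathbb R^{r\times n}$ with $\operatorname{rank}J_K=\rho$ form a manifold $\mathcal R$ of codimension $q\ell=k+\theta_1$. The letter $T$ will range over the subsets of $K^c$ with $s$ elements.

Let $\mathcal R_+$ consist of those $J\in\mathcal R$ with $\|J\|<1/8$ such that, for every $T$, the matrix $J_{K\cup T}$ has rank $r-1$ and

$$
\lambda_T^TJ_{K\cup T}=0\quad\text{for some }\lambda_T>0\text{ with }e^T\lambda_T=1 .
$$

On all of $\mathcal R$, the rank of $J_{K\cup T}$ is at most $\rho+s=r-1$. Hence $\mathcal R_+$ is open in $\mathcal R$, and the vectors $\lambda_T$ depend continuously on $J\in\mathcal R_+$.

**Lemma 5.1** *Let $F$ be given by (8), and let $\mathcal J\subset\mathcal R_+$ be compact. Suppose that $x\in\mathbb R^K$, $\|x-\bar x\|<1/2$ and $\nabla F_C(x)=J+E$, with $J\in\mathcal J$ and $\|E\|\le1/8$. Put $\omega=\max_T\|E^T\lambda_T\|$. Then every $x'\in\Sigma_\alpha$ with $F_C(x')\le F_C(x)$ satisfies*

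$$
\|x'-x\|\le2\omega,\qquad\|x'_{K^c}\|\le c\,\|E\|\,\omega .
$$

*At least one such $x'$ is a strong Pareto optimal solution.*

*Proof.* With $d=x'-x$, we have

$$
(J+E)d+\tfrac12\|d\|^2e\le0. \tag{9}
$$

So $\|d\|\le2\|J+E\|\le1/2$, and $x'_i\ne0$ for $i\in K$. Consequently, $d$ is supported in $K\cup T$ for some $T$. Multiplying (9) by $\lambda_T^T$ gives $\|d\|\le2\omega$.

Now (9) implies $Jd\le2\|E\|\omega\,e$. Since $\lambda_T^TJd=0$ and the components of $\lambda_T$ are bounded away from zero on $\mathcal J$, we get $\|Jd\|\le c\|E\|\omega$. The $s$ columns of $J_T$ are linearly independent modulo the range of $J_K$, uniformly on $\mathcal J$. Thus $\|x'_{K^c}\|=\|d_T\|\le c\|Jd\|$.

Finally, the points $x'$ form a nonempty compact set, and a minimizer of $e^TF_C$ on it is strong Pareto optimal. ■

We next exhibit two elements of $\mathcal R_+$. Take the first $\ell$ columns equal to zero and the next $\rho$ columns equal to $e_{q+1}-e_1,\dots,e_r-e_1$. Choose the remaining $n-k\ge s+1$ columns in general position in $e^\perp$, so that any $s$ of them complete those $\rho$ columns to a basis of $e^\perp$. After scaling, this gives $\bar J\in\mathcal R_+$, with $\lambda_T=e/r$ for all $T$. Moving the last column slightly out of $e^\perp$ gives a matrix $\hat J\in\mathcal R_+$ of rank $r$.

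Define $\Psi:\mathbb R^K\times\mathcal R_+\to\mathbb R^{r\times n}$ by $\Psi(x,J)=J-\nabla F(x)$. Its domain has dimension $rn-\theta_1$, and $C=\Psi(x,J)$ means that $\nabla F_C(x)=J$.

**Lemma 5.2** *The matrices $H_i$ in (8) can be chosen so that, at $(\bar x,\hat J)$, the map $\Psi$ is a submersion if $\theta_1\le0$ and an immersion if $\theta_1\ge0$.*

*Proof.* Put $H_i=2I$ for $i=1$ and for $i>q$. For $2\le i\le q$, put

$$
H_i=2I+\sum_l\big(e_le_{(i-1)\ell+l}^T+e_{(i-1)\ell+l}e_l^T\big),
$$

where the sum is over $1\le l\le\ell$ with $(i-1)\ell+l\le k$. The pairs of indices in the sum are disjoint, so $I\preceq H_i\preceq3I$.

The kernel of $\hat J_K$ has basis $e_1,\dots,e_\ell$. Its left kernel has basis $\mu_1=e_1+e_{q+1}+\dots+e_r$ and $\mu_i=e_i$, $2\le i\le q$. By the usual description of the tangent space to matrices of fixed rank, the tangent space of $\mathcal R$ at $\hat J$ is the kernel of the surjective map

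$$
\pi(Y)=(\mu_i^TYe_l)_{i\le q,\ l\le\ell}.
$$

The derivative of $\nabla F$ in a direction $u\in\mathbb R^K$ has rows $(H_iu)^T$. Its image under $\pi$ has entries $2(\rho+1)u_l$ for $i=1$, and $2u_l+u_{(i-1)\ell+l}$ for $i\ge2$. The last term is absent when its index exceeds $k$. This linear function of $u$ has rank $\min\{k,q\ell\}$. Therefore the derivative of $\Psi$ has rank

$$
rn-q\ell+\min\{k,q\ell\}=rn-(\theta_1)_+ .\qquad ■
$$

### 5.2 Attainment of the bounds

**Theorem 5.1** *Let $r\ge1$, $1\le s\le\alpha<n$ and $0\le a\le\alpha-s$. In each case below, there is a problem (2) with the stated property, having strongly convex quadratic objectives, $a$ affine equality constraints, no inequality or sign constraints, and CaC-LICQ at all feasible points.*

1. *If $s<r$ and $\theta_1\le0$, then for all $C$ in a nonempty open set, the latent strong Pareto optimal solutions with slack $s$ contain a nonempty manifold of dimension $\min\{\alpha-s-a,-\theta_1\}$.*
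2. *If $\theta_2\le0$, the same holds for free solutions, with dimension $\min\{\alpha-s-a,-\theta_2\}$.*
3. *If $a=0$ and (6) holds, then $\operatorname{vol}\mathcal E(\varepsilon)\ge c\,\varphi(\varepsilon)$ for $L=3$, some $R$ and all small $\varepsilon$. This remains true if only strong Pareto optimal solutions are allowed in the definition of $\mathcal E(\varepsilon)$.*

*Proof.* It suffices to treat $a=0$. Indeed, given an example with parameters $n-a$ and $\alpha-a$, append $a$ variables constrained to equal $1$, and add their squares to each objective. This preserves the slack, the type of the solutions and the numbers (1).

*Item 1.* Suppose that $r-1\le\alpha$, and choose $F$ as in Lemma 5.2. On a small neighborhood of $(\bar x,\hat J)$, the map $\Psi$ has open image, and its fibers are manifolds of dimension $-\theta_1=k-q\ell\le k$. The projection $(x,J)\mapsto x$ embeds each fiber, because $J=C+\nabla F(x)$ on it. By Lemma 5.1 with $E=0$, these points $x$ are strong Pareto optimal. They have slack $s$, and they are latent because $J$ has rank $r$.

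If $r-1>\alpha$, then $-\theta_1\ge k$. Carry out the construction with $\alpha+1$ objectives, for which $\ell=0$ and $\mathcal R_+$ is open in the space of matrices. Then repeat the first objective and the first row of $\hat J$ until there are $r$ of each. Let $C$ be near the resulting matrix and let $x\in\mathbb R^K$ be near $\bar x$. By Lemma 5.1, no other feasible point is at least as good as $x$ in all of the first $\alpha+1$ objectives. Hence $x$ is strong Pareto optimal. A fixed direction $d$ with $\hat Jd<0$ satisfies $\nabla F_C(x)d<0$, so $x$ is latent.

*Item 2.* Take $H_i=I$. For $\lambda>0$ with $e^T\lambda=1$, the function $\lambda^TF_C(x)$ differs by a constant from $\frac12\|x-(\bar x-C^T\lambda)\|^2$. Thus

$$
\text{every point of }\Sigma_\alpha\text{ nearest to }\bar x-C^T\lambda\text{ is strong Pareto optimal.} \tag{10}
$$

The condition $\theta_2\le0$ says that $n-k\le r-1$. Choose $\bar C$ with $\|\bar C\|<1$ and columns in $e^\perp$, such that $\operatorname{rank}\bar C_{K^c}=n-k$ and $\operatorname{rank}\bar C=\min\{n,r-1\}$. For $C$ near $\bar C$, the system $e^T\lambda=1$, $C_{K^c}^T\lambda=0$ has positive solutions. The corresponding points $\bar x-C^T\lambda$ have support $K$ and are free strong Pareto optimal solutions. They form a convex set of dimension

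$$
\operatorname{rank}[e,\ C]-\operatorname{rank}[e,\ C_{K^c}]=\min\{n+1,r\}-(n-k+1)=\min\{k,-\theta_2\}.
$$

*Item 3.* We give three constructions, one for each possible form of $\varphi$. All matrices and solutions in them stay in a fixed bounded set.

(a) *The order $\varepsilon^{\theta_2}$.* Here $n-k\ge r$. Take $H_i=I$ and a matrix $\bar C$ with columns in $e^\perp$, such that $r-1$ columns indexed by some $T_0\subset K^c$ form a basis of $e^\perp$. For $C$ near $\bar C$, the equations $e^T\lambda=1$, $C_{T_0}^T\lambda=0$ determine a vector $\lambda>0$.

The requirement $\|C_{K^c}^T\lambda\|\le\varepsilon$ restricts one coordinate of each of the other $n-k-r+1=\theta_2$ columns of $C_{K^c}$. By Fubini's theorem, it holds on a set of volume at least $c\varepsilon^{\theta_2}$. A nearest point in (10) is obtained by setting some components of $\bar x-C^T\lambda$ to zero, so it lies within $\varepsilon$ of $\mathbb R^K$.

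(b) *The order $\varepsilon^{\theta_1/2}$, for $s<r$.* The inequality $\theta_1>0$ forces $\alpha\ge r$, so Subsection 5.1 applies. By Lemma 5.2, $\Psi$ maps a small neighborhood of $(\bar x,\hat J)$ onto a submanifold of codimension $\theta_1$. For small $\delta$, its $\delta$-neighborhood has volume at least $c\delta^{\theta_1}$.

Each $C$ in that neighborhood satisfies the hypotheses of Lemma 5.1 for some $x$, with $\omega\le\|E\|\le\delta$ and a fixed compact set $\mathcal J$. It therefore has a strong Pareto optimal solution within $c\delta^2$ of $\mathbb R^K$. Choose $\delta$ to be a small multiple of $\sqrt\varepsilon$.

(c) *The logarithm, for $s=r-1$ and $\theta_1=2\theta_2$.* Now $\rho=0$, $\theta_1=(r-1)k>0$ and $\theta_2=n-\alpha$. Take $H_i=I$, fix $T_0\subset K^c$ with $s$ elements, and let $C_{K^c}$ range over a small closed ball around $\bar J_{K^c}$. The matrices $J$ given by $J_K=0$, $J_{K^c}=C_{K^c}$ form a compact subset of $\mathcal R_+$. Define

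$$
\lambda=\lambda_{T_0},\qquad\xi=C_K^T\lambda,\qquad x=\bar x-(\xi,0).
$$

Then $\nabla F_C(x)=J+E$, where $E_K=C_K-e\xi^T$ and $E_{K^c}=0$. Note that $E^T\lambda=0$.

For fixed $C_{K^c}$, the map $C_K\mapsto(\xi,E_K)$ is a linear isomorphism onto $\mathbb R^k\times(\lambda^\perp)^k$. It and its inverse are uniformly bounded. Hence, for $\tau\le1/8$ and $\eta\le1$, Fubini's theorem shows that the conditions

$$
\|\xi\|<1/2,\qquad\tau/2<\|E\|\le\tau,\qquad\|C_{K^c}^T\lambda\|\le\eta \tag{11}
$$

define a set of volume at least $c\,\tau^{(r-1)k}\eta^{n-\alpha}=c(\tau^2\eta)^{\theta_2}$.

For every $T$, the square matrix $[e,\ J_T]$ has a uniformly bounded inverse, and

$$
[e,\ J_T]^T(\lambda-\lambda_T)=(0,\ J_T^T\lambda).
$$

So (11) implies $\|\lambda-\lambda_T\|\le c\eta$. Since $E^T\lambda=0$, we get $\omega\le c\tau\eta$. Lemma 5.1 now provides a strong Pareto optimal solution within $c_1\tau^2\eta$ of $\mathbb R^K$, for a constant $c_1$.

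Take $\eta=\varepsilon/(c_1\tau^2)$, and let $\tau$ run through the powers of $2$ in $[\sqrt{\varepsilon/c_1},\,1/8]$. The sets (11) are disjoint, there are at least $c\log(1/\varepsilon)$ of them, and each has volume at least $c\varepsilon^{\theta_2}$. ■

**Corollary 5.1** *Consider problems whose only constraint is $\|x\|_0\le\alpha$. The largest slack that occurs at a local weak Pareto optimal solution, for some $F$ of class $C^2$ and a set of $C$ of positive measure, is $\alpha$ if $\alpha\le r-1$, and otherwise*

$$
\max\Big\{\Big\lfloor\frac{r-1}{\alpha-r+2}\Big\rfloor,\ r-1-(n-\alpha)\Big\}.
$$

*In particular, the cardinality constraint is active at all such solutions, for every $F$ and almost every $C$, if and only if $2r-2\le\alpha\le n-r+1$.*

*Proof.* By Theorems 3.1 and 5.1, a slack $s\in\{1,\dots,\alpha\}$ occurs exactly when $\theta_2\le0$, or when $s<r$ and $\theta_1\le0$. Solving these inequalities with $a=0$ gives the result. ■

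We end with the two applications proposed in [5]. In portfolio selection, the constraints are $e^Tx=1$, $x\ge0$ and $\|x\|_0\le\alpha$. Here $P=\{1,\dots,n\}$ and $a=1$, and CaC-LICQ holds at every feasible point. If $\alpha\ge2r-1$, then $\theta_1>0$ for all $s\ge1$. So, for almost every $C$, each locally weakly efficient portfolio with fewer than $\alpha$ assets is a weak KKT point of the problem with no bound on the number of assets. This requires $\alpha\ge3$ for the mean-variance model and $\alpha\ge5$ for the mean-variance-skewness model.

In sparse logistic regression, the two objectives are the logistic loss and $\|x\|^2$, and both have Lipschitz gradients. For $2\le\alpha<n$ and almost every $C$, all local weak Pareto optimal solutions use exactly $\alpha$ features. Remark 4.1 applies with $\theta=\min\{(\alpha-1)/2,\ n-\alpha\}$.

## 6 Conclusions and Final Remarks

Under CaC-LICQ, a solution of a MOPCaC can leave the cardinality constraint inactive for two reasons. Either it is a weak KKT point of the problem without that constraint, or its normalized multipliers form a set of dimension at least the slack. The second possibility has no scalar counterpart. For problems without sign constraints, we determined exactly when each one can survive generic linear perturbations of the objectives.

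For problems with only the cardinality constraint and Lipschitz gradients, we also found the exact worst-case order of the volume of perturbations that bring the Pareto set close to sparser vectors. Near a latent solution of the kind constructed in Section 5, a perturbation of size $\delta$ leaves a solution whose components outside the original support are $O(\delta^2)$. This accounts for the exponent $\theta_1/2$.

The distance estimate concerns global weak Pareto optimal solutions and, more generally, $L$-stationary points. We have not extended it to problems with further constraints, nor optimized the dependence of its constant on $n$.
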